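\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Cov}{\textnormal{Cov}}
\newcommand{\lo}{\textnormal{o}}
\newcommand{\I}{\textnormal{I}}
\newcommand{\di}{\textnormal{d}}
\newcommand{\idef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{A Short Proof of the Covariance Expansion for\\
Renewal-Reward Processes with Spread-Out Renewals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patch, Nazarathy, and Taimre showed that two coordinates of a renewal-reward process have covariance $c\,t+d+\lo(1)$, with explicit $c$ and $d$. Their theorem assumes a spread-out period length with finite third moment, together with moment conditions on the rewards and on the initial delay.

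We give a short, self-contained proof under the same assumptions. After centring, one first-step identity handles both the ordinary and the delayed process. The proof needs no rate of convergence for the mean reward and quotes no renewal theorem: the limit it requires comes from summing a geometric series.
\end{abstract}

\section{Introduction}

Many stochastic systems start afresh from time to time and incur several dependent costs in each period. The accumulated costs are approximately normal over a long horizon. Over a moderate horizon it is useful to know the constant terms in their means and covariances, as well as the growth rates. This note is about the constant term of the covariance.

A covariance involves only two coordinates, so we work with two rewards. Let ${\mathbf Z}_n=[T_n,\,X_n,\,Y_n]$, $n\ge0$, be independent random vectors, identically distributed for $n\ge1$. Here $T_n\ge0$ is the length of a period and $X_n$, $Y_n$ are its real-valued rewards. Any dependence within ${\mathbf Z}_n$ is allowed. With $S_n\idef T_0+\cdots+T_n$, the \emph{renewal-reward process} is
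\[
{\mathbf R}(t)=\big[R_x(t),\,R_y(t)\big]\idef\sum_{n=0}^\infty\,[X_n,\,Y_n]\,\I_{\{S_n\le t\}}\,,\qquad t\ge0\,.
\]
It is \emph{ordinary} if ${\mathbf Z}_0\equiv{\mathbf 0}$ and \emph{delayed} otherwise. We write $\mathring{\mathbf R}(\cdot)$ for the ordinary process built from the same ${\mathbf Z}_1,{\mathbf Z}_2,\ldots$; it is independent of ${\mathbf Z}_0$.

The growth rates of the means and covariances go back to Smith \cite{smith}. Brown and Solomon \cite{brownsolomon} found the constant term of the variance. Alsmeyer \cite{alsmeyer} gave expansions of this precision for stopped sums, including their covariance with the number of summands. Under the conditions recalled in the next section, Patch, Nazarathy, and Taimre \cite{pnt} proved that
\[
\Cov\big(R_x(t),\,R_y(t)\big)=c_{x,y}\,t+d_{x,y}+\lo(1)\,,\qquad t\to\infty\,.
\]

The proof in \cite{pnt} expands $\E\mathring R_x(t)\mathring R_y(t)$ and $\E\mathring R_x(t)\,\E\mathring R_y(t)$ separately. These are in general of order $t^2$, so fine information is needed about the remainder $r_x(t)$ in the linear approximation of the mean. That information comes from \cite[Lemma~3]{brownsolomon}: $r_x$ is directly Riemann integrable, its integral is known, and $t\,r_x(t)\to0$. The proof also uses a convolution formula for products of rewards from different periods, the key renewal theorem for rewards of Brown and Ross \cite{brownross}, and a further expansion for the delay. For the ordinary process one could instead polarize the variance formula of \cite{brownsolomon}, but this only moves the analysis of $r_x$ into the cited result.

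Our contribution is a proof that uses none of these ingredients. We centre the process before multiplying its coordinates, so that no term of order $t^2$ has to be cancelled. In the resulting renewal equation, $r_x$ appears only convolved with a signed measure of total mass zero. Because of this, the bare fact that $r_x(t)\to0$ is enough, provided the key renewal theorem is stated for improper integrals. That form of the theorem has a proof of a few lines, which we include.

Several of the tools are classical. Conditioning on the first renewal and centring rewards by a multiple of the period length are standard (see e.g.\ \cite{asmussen,smith}). Lemma~\ref{lem:shift} is well known in coupling theory \cite{murphy,thorisson}, and we prove it by splitting off a Bernoulli component, as in Mineka's coupling \cite{mineka}. For an absolutely integrable forcing term, Lemma~\ref{lem:renewal} is the usual key renewal theorem for spread-out distributions \cite[Section~VII.1]{asmussen}. The version with an improper integral is of Wiener--Pitt type and is within reach of Banach algebra methods (see e.g.\ \cite{sgibnev}), so we claim no novelty for its statement. Our proof of it borrows the comparison with the stationary delay from coupling proofs of the renewal theorem \cite{lindvall}.

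Section~\ref{sec:main} states the theorem, and Section~\ref{sec:numeric} evaluates its constants in an example. The complete proof is in Section~\ref{sec:proof}, and Section~\ref{sec:outlook} has closing remarks.

\section{Main Result}
\label{sec:main}

We keep the notation of \cite{pnt}: $\mu_i\idef\E T_1^i$, $\lambda_i\idef\E X_1^i$, $\alpha_i\idef\E Y_1^i$, $m_{i,j}\idef\E T_1^iX_1^j$, $n_{i,j}\idef\E T_1^iY_1^j$, and $p_{i,j,k}\idef\E T_1^iX_1^jY_1^k$. The law $F$ of $T_1$ is \emph{spread out} if some convolution power $F^{(m)}$ has a non-zero absolutely continuous component. In that case $\mu_1>0$. Put $a_x\idef\lambda_1/\mu_1$, $a_y\idef\alpha_1/\mu_1$, $a_{xy}\idef p_{0,1,1}/\mu_1$, and
\[
\mathring b_x\idef\frac{a_x\,\mu_2/2-m_{1,1}}{\mu_1}\,,\qquad
\mathring b_y\idef\frac{a_y\,\mu_2/2-n_{1,1}}{\mu_1}\,,\qquad
\mathring b_{xy}\idef\frac{a_{xy}\,\mu_2/2-p_{1,1,1}}{\mu_1}\,.
\]
In terms of these, the constants $\ell_x$ and $\ell_y$ of \cite{pnt} are
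\[
\ell_x\idef\frac{\mu_2\,\mathring b_x+m_{2,1}-a_x\,\mu_3/3}{2\,\mu_1}\,,\qquad
\ell_y\idef\frac{\mu_2\,\mathring b_y+n_{2,1}-a_y\,\mu_3/3}{2\,\mu_1}\,.
\]

\begin{theorem}[Originally in \cite{pnt}, Theorem 2]
\label{thm:main}
Let $F$ be spread out and let $\mu_3$, $\lambda_2$, $\alpha_2$, $m_{1,2}$, and $n_{1,2}$ be finite. Let $\E T_0^2$, $\E X_0Y_0$, and the other moments of ${\mathbf Z}_0$ occurring in \eqref{eq:d} be finite. Then, as $t\to\infty$,
\[
\Cov\big(R_x(t),\,R_y(t)\big)=c_{x,y}\,t+d_{x,y}+\lo(1)\,,
\]
where
\begin{align}
c_{x,y}&\idef\mu_1^{-1}\,\Cov(X_1-a_xT_1,\,Y_1-a_yT_1)=a_{xy}+a_x\,\mathring b_y+a_y\,\mathring b_x\,,\label{eq:c}\\
d_{x,y}&\idef\mathring d_{x,y}-c_{x,y}\,\E T_0+a_x\,a_y\,\Var(T_0)+\Cov(X_0,Y_0)\nonumber\\
&\qquad-a_x\,\Cov(T_0,Y_0)-a_y\,\Cov(T_0,X_0)\,,\label{eq:d}\\
\mathring d_{x,y}&\idef\mathring b_x\,\mathring b_y+\mathring b_{xy}+2\,a_x\,\ell_y+2\,a_y\,\ell_x\,.\nonumber
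\end{align}
\end{theorem}

We make three remarks. (i) The other moments in \eqref{eq:d} are $\E X_0$, $\E Y_0$, $\E T_0X_0$, and $\E T_0Y_0$. Their existence is implicit in \cite{pnt}, since the formula contains them. We do not assume that $X_0$ or $Y_0$ has a second moment. (ii) By the Cauchy--Schwarz inequality, $m_{1,1}$, $n_{1,1}$, $m_{2,1}$, $n_{2,1}$, $p_{0,1,1}$, and $p_{1,1,1}$ converge absolutely, so the assumption on $p_{1,1,1}$ made in \cite{pnt} holds automatically. (iii) In terms of the centred rewards and the centring lines,
\[
\xi_n\idef X_n-a_xT_n\,,\quad\eta_n\idef Y_n-a_yT_n\,,\quad
w_x(t)\idef a_x\,t+\mathring b_x\,,\quad w_y(t)\idef a_y\,t+\mathring b_y\,,
\]
the proof produces the constants in the form
\begin{align}
\mu_1\,\mathring d_{x,y}&=\E\int_0^{T_1}w_x(t)\,w_y(t)\,\di t-\E T_1\xi_1\eta_1+c_{x,y}\,\mu_2/2\,,\label{eq:compact}\\
d_{x,y}&=\mathring d_{x,y}-c_{x,y}\,\E T_0+\Cov(\xi_0,\eta_0)\,.\label{eq:compactdelay}
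\end{align}

\section{Numerical Illustration}
\label{sec:numeric}

As a check on \eqref{eq:compact}, take the example of \cite{pnt}, where ${\mathbf Z}_1=[U_1+U_4,\ U_2+U_4,\ U_3+U_4]$ for independent exponential variables $U_1,\ldots,U_4$ with means $1$, $1$, $1/2$, $1$. Then $\mu_1=2$, $\mu_2=6$, $\mu_3=24$, and
\[
\xi_1=U_2-U_1\,,\quad\eta_1=U_3+\tfrac14U_4-\tfrac34U_1\,,\quad w_x(t)=t-1\,,\quad w_y(t)=\tfrac34t-\tfrac78\,.
\]
Hence $c_{x,y}=3/8$ and $\E T_1\xi_1\eta_1=3$, and \eqref{eq:compact} reads $2\,\mathring d_{x,y}=23/8-3+9/8=1$. The covariance of the ordinary process is thus $3t/8+1/2+\lo(1)$, matching the off-diagonal entries reported in \cite{pnt}.

\section{Proof of Main Result}
\label{sec:proof}

For a finite signed measure $K$ on $[0,\infty)$, let $\|K\|$ be its total variation norm and $K^{(j)}$ its $j$-th convolution power. The unit mass at $s$ is $\delta_s$, and $K^{(0)}=\delta_0$. Let $\mathcal B$ be the class of measurable, locally bounded functions on $\mathbb R$ that vanish on $(-\infty,0)$. A function $u\in\mathcal B$ with a finite limit $u(\infty)$ is bounded, so dominated convergence gives
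\begin{equation}
\label{eq:dct}
(K*u)(t)\idef\int u(t-s)\,K(\di s)\longrightarrow K\big([0,\infty)\big)\,u(\infty)\,,\qquad t\to\infty\,.
\end{equation}

\begin{lemma}
\label{lem:shift}
If $F$ is spread out, then $\varepsilon_n(s)\idef\|F^{(n)}*(\delta_0-\delta_s)\|\to0$ as $n\to\infty$, for every $s>0$.
\end{lemma}
{\bf Proof.} Since $\varepsilon_n(s)$ is non-increasing in $n$ and $\varepsilon_n(ks)\le k\,\varepsilon_n(s)$ for integers $k\ge1$, it is enough to treat small $s$, along a subsequence of $n$. Let $F^{(m)}$ have a non-zero component with density $f$. Translation is continuous in $L^1$, so for all small $s$ the measure $H(\di t)=\min\{f(t),f(t+s)\}\,\di t$ has mass $\theta>0$. Both $H$ and $H*\delta_s$ are at most $F^{(m)}$. Thus $F^{(m)}=H*B+H'$, where $B=(\delta_0+\delta_s)/2$ and $H'\ge0$ has mass $1-\theta$. Binomial probabilities first rise and then fall, so
\[
\beta_k\idef\|B^{(k)}*(\delta_0-\delta_s)\|=2^{1-k}\binom{k}{\lfloor k/2\rfloor}\longrightarrow0\,.
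\]
Expanding $(H*B+H')^{(n)}$ gives $\varepsilon_{mn}(s)\le\sum_{k=0}^n\binom nk\theta^k(1-\theta)^{n-k}\beta_k\to0$.
\halmos

The next lemma does not require $|z|$ to be integrable.

\begin{lemma}
\label{lem:renewal}
Let $F$ be spread out with $\mu_1<\infty$, and let $v,z\in\mathcal B$ satisfy $v=F*v+z$. If $z(t)\to0$ and $\int_0^tz(s)\,\di s\to J\in\mathbb R$ as $t\to\infty$, then $v(t)\to J/\mu_1$.
\end{lemma}
{\bf Proof.} Let $G$ be the probability measure on $[0,\infty)$ with density $\mathbb P(T_1>s)/\mu_1$. By Fubini's theorem,
\[
\int_0^tz(s)\,\di s=\E\int_{t-T_1}^tv(s)\,\di s=\mu_1\,(G*v)(t)\,,
\]
so $(G*v)(t)\to J/\mu_1$. Each $\varepsilon_n$ is lower semicontinuous, hence measurable, and is at most $2$. Lemma~\ref{lem:shift} therefore gives $\|F^{(n)}*(\delta_0-G)\|\le\int\varepsilon_n\,\di G\to0$. Fix $n$ such that $K\idef F^{(n)}*(\delta_0-G)$ has $\|K\|<1$. By \eqref{eq:dct}, the function
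\[
u\idef v-K*v=\sum_{j=0}^{n-1}F^{(j)}*z+F^{(n)}*(G*v)
\]
tends to $J/\mu_1$. Since $|(K^{(j)}*v)(t)|\le\|K\|^j\sup_{[0,t]}|v|$, iterating $v=u+K*v$ gives $v=\big(\sum_{j\ge0}K^{(j)}\big)*u$. The series is a finite signed measure, and it has total mass $1$ because $K$ has total mass $0$. Now apply \eqref{eq:dct} again.
\halmos

\noindent{\bf Proof of Theorem~\ref{thm:main}.} Write $c=c_{x,y}$. By the definitions of $a_x$, $a_y$, and $c$,
\begin{equation}
\label{eq:zero}
\E\xi_1=\E\eta_1=\E(\xi_1\eta_1-c\,T_1)=0\,.
\end{equation}
For $t\ge0$ put $W_x(t)\idef R_x(t)-w_x(t)$ and $\mathring W_x(t)\idef\mathring R_x(t)-w_x(t)$, likewise for $y$, and
\[
r_x(t)\idef\E\mathring W_x(t)\,,\qquad r_y(t)\idef\E\mathring W_y(t)\,,\qquad
v(t)\idef\E\big[\mathring W_x(t)\,\mathring W_y(t)\big]-c\,t\,.
\]
Extended by zero to $t<0$, these three functions belong to $\mathcal B$. Indeed, $q\idef\E e^{-T_1}<1$ and
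\[
\sup_{0\le s\le t}|\mathring R_x(s)|\le\sum_{n\ge1}|X_n|\,\I_{\{T_1+\cdots+T_{n-1}\le t\}}\,.
\]
By independence and Markov's inequality, the right side has $L^2$ norm at most $\sum_{n\ge1}(\lambda_2\,e^t\,q^{n-1})^{1/2}<\infty$, and similarly for $y$. As $\mathring{\mathbf R}(\cdot)$ is independent of ${\mathbf Z}_0$, this bound also shows that the expectations below exist.

\medskip\noindent\emph{The first renewal.} We have
\[
W_x(t)=\begin{cases}\xi_0+\mathring W_x(t-T_0)\,,&T_0\le t\,,\\-w_x(t)\,,&T_0>t\,,\end{cases}
\]
and likewise for $y$. Conditioning on ${\mathbf Z}_0$ gives, for $t\ge0$,
\begin{align}
\E W_x(t)&=\E\xi_0+\E r_x(t-T_0)-g_0(t)\,,\label{eq:first}\\
\E\big[W_x(t)\,W_y(t)\big]-c\,t&=\E(\xi_0\eta_0-c\,T_0)+\E v(t-T_0)+\kappa_0(t)+h_0(t)\,,\label{eq:second}
\end{align}
where, for $n=0,1$,
\begin{align*}
g_n(t)&\idef\E\big[\big(\xi_n+w_x(t)\big)\,\I_{\{T_n>t\}}\big]\,,\\
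h_n(t)&\idef\E\big[\big(w_x(t)\,w_y(t)-\xi_n\eta_n+c\,(T_n-t)\big)\,\I_{\{T_n>t\}}\big]\,,\\
\kappa_n(t)&\idef\E\big[\xi_n\,r_y(t-T_n)+\eta_n\,r_x(t-T_n)\big]\,.
\end{align*}
These functions are also extended by zero to $t<0$. On $\{T_n>t\}$, the integrands in $g_n$ and $h_n$ are bounded by a constant times the integrable variable $1+T_n^2+|\xi_n|+|\xi_n\eta_n|$. Hence $g_n(t)\to0$ and $h_n(t)\to0$. For $n=1$ this variable stays integrable when multiplied by $T_1$, so $g_1$ and $h_1$ may be integrated over $[0,\infty)$ under the expectation.

\medskip\noindent\emph{The ordinary case.} Apply \eqref{eq:first} and \eqref{eq:second} with ${\mathbf Z}_0$ distributed as ${\mathbf Z}_1$. Then ${\mathbf R}(\cdot)$ has the law of $\mathring{\mathbf R}(\cdot)$, and by \eqref{eq:zero} the two identities become renewal equations:
\begin{equation}
\label{eq:renewal}
r_x=F*r_x-g_1\,,\qquad v=F*v+\kappa_1+h_1\,.
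\end{equation}
Since $\int_0^\infty g_1(t)\,\di t=m_{1,1}-a_x\,\mu_2/2+\mu_1\,\mathring b_x=0$, Lemma~\ref{lem:renewal} gives $r_x(t)\to0$. By symmetry $r_y(t)\to0$. Both functions are therefore bounded, and $\kappa_1(t)\to0$.

The key step is that $\kappa_1$ has improper integral zero. As $\E\xi_1=0$, we may subtract $\E\big[\xi_1\int_0^tr_y(s)\,\di s\big]$ to get
\begin{equation}
\label{eq:key}
\int_0^t\E\big[\xi_1\,r_y(s-T_1)\big]\,\di s=-\E\Big[\xi_1\int_{t-T_1}^tr_y(s)\,\di s\Big]\longrightarrow0\,,
\end{equation}
by dominated convergence with the bound $T_1\,|\xi_1|\sup|r_y|$. The other term of $\kappa_1$ is symmetric. Lemma~\ref{lem:renewal}, applied to the second equation in \eqref{eq:renewal}, now shows that $\mu_1\,v(t)$ tends to
\[
\int_0^\infty h_1(t)\,\di t=a_x\,a_y\,\mu_3/3+(a_x\,\mathring b_y+a_y\,\mathring b_x)\,\mu_2/2+\mu_1\,\mathring b_x\,\mathring b_y-\E T_1\xi_1\eta_1+c\,\mu_2/2\,,
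\]
which is the right side of \eqref{eq:compact}. To identify this constant, multiply out $\xi_1\eta_1$:
\[
\E T_1^i\,\xi_1\eta_1=p_{i,1,1}-a_x\,n_{i+1,1}-a_y\,m_{i+1,1}+a_x\,a_y\,\mu_{i+2}\,,\qquad i=0,1\,.
\]
The case $i=0$ is the second equality in \eqref{eq:c}. Substituting that equality and the case $i=1$, we obtain
\begin{align*}
\int_0^\infty h_1(t)\,\di t&=\mu_1\,\mathring b_x\,\mathring b_y+\big(a_{xy}\,\mu_2/2-p_{1,1,1}\big)\\
&\qquad+a_x\big(\mu_2\,\mathring b_y+n_{2,1}-a_y\,\mu_3/3\big)+a_y\big(\mu_2\,\mathring b_x+m_{2,1}-a_x\,\mu_3/3\big)\,.
\end{align*}
Term by term, this is $\mu_1\,\mathring d_{x,y}$. Thus $v(t)\to\mathring d_{x,y}$.

\medskip\noindent\emph{The general case.} Return to the given ${\mathbf Z}_0$, which may be zero, and let $t\to\infty$ in \eqref{eq:first} and \eqref{eq:second}. The functions $r_x$, $r_y$, and $v$ are bounded, with limits $0$, $0$, and $\mathring d_{x,y}$. By dominated convergence $\E W_x(t)\to\E\xi_0$, likewise $\E W_y(t)\to\E\eta_0$, and
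\begin{align*}
\Cov\big(R_x(t),\,R_y(t)\big)-c\,t&=\E\big[W_x(t)\,W_y(t)\big]-c\,t-\E W_x(t)\,\E W_y(t)\\
&\longrightarrow\mathring d_{x,y}-c\,\E T_0+\Cov(\xi_0,\eta_0)\,.
\end{align*}
This is the right side of \eqref{eq:compactdelay}, and expanding $\Cov(\xi_0,\eta_0)$ turns it into \eqref{eq:d}.
\halmos

\section{Outlook}
\label{sec:outlook}

Beyond excluding $T_1\equiv0$, the assumption that $F$ is spread out enters only through Lemma~\ref{lem:shift}, and that lemma serves only to supply one $n$ with $\|F^{(n)}*(\delta_0-G)\|<1$. Given such an $n$, the geometric series in Lemma~\ref{lem:renewal} is explicit, so it could be a starting point for computable bounds on the $\lo(1)$ term.

The cancellation \eqref{eq:key} lets us pass from first to second moments without a rate of convergence. It is natural to try the same step inductively on higher joint cumulants, under stronger moment assumptions. We have not carried this out.

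{\footnotesize
\begin{thebibliography}{99}
\bibitem{alsmeyer} G.~Alsmeyer. Second-order approximations for certain stopped sums in extended renewal theory. \emph{Advances in Applied Probability}, 20:391--410, 1988.
\bibitem{asmussen} S.~Asmussen. \emph{Applied Probability and Queues}. Springer, second edition, 2003.
\bibitem{brownross} M.~Brown and S.~M.~Ross. Asymptotic properties of cumulative processes. \emph{SIAM Journal on Applied Mathematics}, 22:93--105, 1972.
\bibitem{brownsolomon} M.~Brown and H.~Solomon. A second-order approximation for the variance of a renewal reward process. \emph{Stochastic Processes and their Applications}, 3:301--314, 1975.
\bibitem{lindvall} T.~Lindvall. A probabilistic proof of Blackwell's renewal theorem. \emph{Annals of Probability}, 5:482--485, 1977.
\bibitem{mineka} J.~Mineka. A criterion for tail events for sums of independent random variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 25:163--170, 1973.
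\bibitem{murphy} J.~T.~Murphy III. Exact coupling of random walks on Polish groups. arXiv:1706.06968.
\bibitem{pnt} B.~Patch, Y.~Nazarathy, and T.~Taimre. A correction term for the covariance of renewal-reward processes with multivariate rewards. \emph{Statistics and Probability Letters}, 102:1--7, 2015. arXiv:1408.1530.
\bibitem{sgibnev} M.~S.~Sgibnev. Stone's decomposition of the renewal measure via Banach-algebraic techniques. \emph{Proceedings of the American Mathematical Society}, 130:2425--2430, 2002.
\bibitem{smith} W.~L.~Smith. Regenerative stochastic processes. \emph{Proceedings of the Royal Society of London, Series A}, 232:6--31, 1955.
\bibitem{thorisson} H.~Thorisson. \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.
\end{thebibliography}}

\end{document}
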